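\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amsthm,amssymb,bm,fullpage}
\usepackage{algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\mech}{\mathcal{M}}
\newcommand{\univ}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Prob}[1]{\mathbf{Pr}\left[#1\right]}

\title{New Bounds for the Randomness Complexity\\ of Differential Privacy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the number of random bits needed to release $d$ counts under $(\eps,\delta)$-differential privacy, with an error that does not grow with the size of the dataset. Canonne, Su and Vadhan showed that $\log_2 d+O(1)$ bits suffice in expectation, and that this is optimal when $\eps,\delta\le 1/\mathrm{poly}(d)$. This left open whether $\Omega(\log d)$ bits are needed for larger $\eps$, and in particular for constant $\eps$.

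We show that they are not. For all $\eps\le1$ and $\delta<1$, the optimal number of bits is $\log_2\min\{d,\,1/\eps^2,\,1/\delta\}$, up to an additive $O(\sqrt{\log d})$. Thus $O(\sqrt{\log d})$ bits suffice for pure privacy with constant $\eps$, and the logarithmic bound stops being optimal at $\eps\approx1/\sqrt d$. The upper bound adapts the lattice coloring technique from distributed mean estimation: we round to a lattice which has a short basis, but very few residue patterns modulo an integer. The error is polynomial in $d$ for histograms. For general queries it is also linear in the size of the data universe.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many private learning and estimation tasks reduce to releasing $d$ statistics of a dataset, such as the cells of a histogram, the frequencies of $d$ attributes, or the empirical losses of $d$ hypotheses. The standard solution adds independent noise to each statistic \cite{DMNS}, and so consumes $\Omega(d)$ random bits. This cost can be substantial: the 2020 U.S.\ Census was estimated to require about $90$ terabytes of randomness \cite{GL}.

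Canonne, Su and Vadhan \cite{CSV} began the study of how much randomness privacy requires. They showed that $\log_2d+O(1)$ bits in expectation suffice to release $d$ counts with an error independent of the number of records. They also proved that $\log_2d-O(1)$ bits are necessary for any nontrivial accuracy, provided that $\eps,\delta\le1/\mathrm{poly}(d)$.

This proviso excludes the usual setting, in which $\eps$ is a constant. It is tempting to regard it as an artifact of the proof. Indeed, we will see that it can be removed for every purely private mechanism which looks only at the $d$ attribute counts. For general mechanisms, however, the logarithmic lower bound turns out to be false.

\paragraph{Contributions.} We determine the randomness complexity of private counting for all $\eps\le 1$ and $\delta<1$, up to an additive term of lower order than $\log d$.
\begin{itemize}
\item For \emph{pure privacy}, we give a mechanism using $2\log_2(1/\eps)+O(\sqrt{\log d})$ bits in expectation. To our knowledge, no purely private mechanism with $o(\log d)$ bits was known for constant $\eps$, even for histograms and with an arbitrary dependence of the error on $d$.
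\item We prove a \emph{lower bound} of $\log_2\min\{d,1/\eps^2,1/\delta\}-O(1)$ bits. Each of the three terms has the optimal leading constant.
\item We show that the saving is \emph{impossible from the attribute counts alone}, so a mechanism must use more of the dataset than the statistic that it releases.
\end{itemize}

\subsection{Problem Definitions and Discussion}\label{sec:prelim}

A dataset over a finite universe $\univ$ is a vector $\bm x\in\ints_{\ge0}^{\univ}$ of multiplicities. Two datasets are \emph{neighbors} if one is obtained from the other by inserting a record. A mechanism $\mech$ is \emph{$(\eps,\delta)$-private} if
\[\Prob{\mech(\bm x)\in E}\le e^{\eps}\,\Prob{\mech(\bm x')\in E}+\delta\]
for all neighbors $\bm x,\bm x'$ and events $E$. It is \emph{$\eps$-private} if this holds with $\delta=0$.

In \textsc{Summation}, the problem studied in \cite{CSV}, we have $\univ=\{0,1\}^d$ and wish to release $f(\bm x)=\sum_z x_z\,z$. In \textsc{Histogram}, we have $\univ=\{1,\dots,d\}$ and $f(\bm x)=\bm x$. This is the special case of \textsc{Summation} in which all records are standard basis vectors.

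\paragraph{General Statistics.} Our upper bounds apply to any $f$ with values in $\real^d$ and \emph{sensitivity one}, meaning that $\|f(\bm x)-f(\bm x')\|_\infty\le1$ for neighbors. We say that $f$ has \emph{width} $m\ge1$ if each of its coordinates depends on at most $m$ of the multiplicities. \textsc{Histogram} has width $1$, and \textsc{Summation} has width $2^{d-1}$. The total losses of $d$ hypotheses, under a loss with values in $[0,1]$, have sensitivity one and width at most $|\univ|$.

\paragraph{Accuracy.} A mechanism is \emph{$(\alpha,\beta)$-accurate} if $\Prob{\|\mech(\bm x)-f(\bm x)\|_\infty>\alpha}\le\beta$ for every dataset, of any size. It has \emph{bounded error} if for every $\beta>0$ this holds with some finite $\alpha$.

\paragraph{Randomness Model.} Following \cite{CSV}, let $R(\mech)$ be the supremum over datasets of the expected number of fair bits read by $\mech$. All bits are counted, whether or not they need to be secret. We impose no computational restrictions. Knuth and Yao \cite{KY} showed that a distribution of entropy $H$ on a countable set can be sampled exactly with at most $H+2$ bits in expectation, and not with fewer than $H$. It therefore suffices to bound the entropy $H(\mech(\bm x))$. Continuous random variables in our algorithms serve only to define the output distribution, which is discrete and is sampled in this way.

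\paragraph{Notation.} Throughout, $d\ge2$, $0<\eps\le1$ and $0\le\delta<1$. We write $\log$ for $\log_2$, measure entropy in bits, and set
\[\mu:=\min\{d,\ 1/\eps^2,\ 1/\delta\},\]
where $1/0=\infty$. All hidden constants are absolute.

\subsection{Related Work}

The closest work is that of Canonne, Su and Vadhan \cite{CSV}. Their $\eps$-private mechanism for \textsc{Summation} uses $\log d+O(1)$ bits and has error $O((d^2\log d+d\log(1/\beta))/\eps)$. Both of their bounds rest on a connection with the rounding schemes of Vander Woude et al.\ \cite{Rounding}. Applying their lower bound to a subset of the coordinates gives a bound logarithmic in $\min\{d,1/\eps,1/\delta\}$, which is vacuous for constant $\eps$.

Ghentiyala \cite{Ghentiyala} obtains nearly the same trade-off in polynomial time, using randomly shifted grids. Ghentiyala, Kamath, Kumar and Manurangsi \cite{GKKM} improve the trade-off between randomness and error for linear queries. Kalinin and Pagh \cite{KP} separate public from private randomness, and give a dithered Gaussian mechanism together with a lower bound in that model. Our concern is the total number of bits when any bounded error is allowed, and we do not improve on the error bounds of these works.

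In learning theory, Dixon et al.\ \cite{Dixon} study the randomness needed for replicability, and Hopkins and Moran \cite{HM} relate the randomness complexity of privacy to global stability. The lower-bound direction of the latter connection also assumes a small privacy parameter, roughly the inverse square root of the sample size. Both works concern accuracy on random samples, whereas we require accuracy on every dataset.

Our technique comes from a different area. Davies, Gurunathan, Moshrefi, Ashkboos and Alistarh \cite{Davies} quantize vectors for distributed mean estimation by rounding to a lattice which covers all of space, and coloring its points by their residues modulo an integer. The cost then depends on the number of colors and not on the norm of the input. For error detection, they fix a random choice that works everywhere on the lattice by taking a union bound over the finitely many residue classes. We use both of these ideas, with random bits in place of communicated bits.

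\section{Our Results}

Let $R^*(d,\eps,\delta)$ be the infimum of $R(\mech)$ over all $(\eps,\delta)$-private mechanisms with bounded error for the problem in question.

\begin{theorem}\label{thm:main}
For both \textsc{Summation} and \textsc{Histogram},
\[\log\mu-11\ \le\ R^*(d,\eps,\delta)\ \le\ \log\mu+O(\sqrt{\log d})\enspace.\]
\end{theorem}

For example, $R^*(d,d^{-c},0)=(\min\{2c,1\}+o(1))\log d$ for every constant $c\ge0$. Theorem \ref{thm:main} follows from Theorems \ref{thm:pure}, \ref{thm:approx} and \ref{thm:LB} below, on letting $\beta\to0$ in the last of these.

\subsection{Lattice-Based Selection}

Suppose that we add noise to $f(\bm x)$ and round the result to a coarse grid. If $f(\bm x)$ is far from the cell boundaries, then the outcome is almost deterministic. Among any $d+1$ evenly spaced diagonal shifts of a grid, at least one has this property. The randomness is therefore spent on privately \emph{selecting} a shift.

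We select the shift by walking down a tree of threshold tests. A test needs appreciable randomness only when it is \emph{borderline}, that is, when the tested value is so close to the threshold that a few records could change the outcome. To limit the number of borderline tests, we first round the vector of all tested values to a lattice with the following properties. The \emph{color} of an integer vector is its coordinate-wise residue modulo $q$.

\begin{theorem}\label{thm:lattice}
Let $N$ be a power of two, and let $q$ be an integer with $1\le q\le N/2$. There is an invertible matrix $B\in\ints^{N\times N}$ such that:
\begin{enumerate}
\item every entry of $B$ has absolute value at most $\sigma:=2\sqrt{q\ln N}$;
\item $\|B^{-1}\bm v\|_2\le\|\bm v\|_2/q$ for all $\bm v\in\real^N$;
\item the points of the lattice $\Lambda=B\ints^N$ have at most $q^q$ distinct colors.
\end{enumerate}
\end{theorem}

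By the first property, a step along a basis vector moves each tested value by much less than $q$. By the third, the residues of all $N$ values are nevertheless described by only $q\log q$ bits. We can therefore fix one offset of the lattice for which, under every color, only few of the relevant tests can be borderline. Unlike \cite{Davies}, we take residues in the standard basis and not in the lattice basis, which is what allows so few colors. The details are in Section \ref{sec:method}.

\subsection{Upper Bounds}

In Section \ref{sec:alg} we use this selection procedure to prove the following.

\begin{theorem}\label{thm:pure}
Let $f$ have sensitivity one and width $m$. There is an $\eps$-private mechanism with
\[R(\mech)\le\log\min\{d,1/\eps^2\}+O(\sqrt{\log d})\]
which is $(\alpha,\beta)$-accurate for every $\beta\in(0,1)$, with $\alpha=O\big((md^4+d\log(1/\beta))/\eps\big)$.
\end{theorem}

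Two difficulties deserve comment.

\paragraph{Challenge 1: Stable Rounding.} A short basis is useful only if inserting a record moves the lattice point by a single basis vector. Rounding to the nearest point does not ensure this. We instead compute each lattice coefficient from its own coarsened copy of the dataset, and stagger the copies so that an insertion alters only one of them. The same copies immediately give the optimal dependence on $\delta$.

\begin{theorem}\label{thm:approx}
Let $f$ have sensitivity one and width $m$, and let $\delta>0$. There is a $(0,\delta)$-private mechanism which always reads $\lceil\log(1/\delta)\rceil$ bits and has error at most $2m/\delta$.
\end{theorem}

\paragraph{Challenge 2: Large Universes.} Coarsening the dataset is the source of the factor $m$. For \textsc{Histogram} the error is polynomial in $d$, but for \textsc{Summation} it is exponential. Some of this error can be traded for randomness.

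\begin{corollary}\label{cor:sum}
For every integer $1\le k\le d$, \textsc{Summation} has an $\eps$-private mechanism with $R(\mech)\le2\log(k/\eps)+O(\sqrt{\log d})$ and $\alpha=O\big(k(2^{d/k}d^4+d\log(1/\beta))/\eps\big)$.
\end{corollary}

For constant $\eps$ and $\beta$, taking $k=\lceil2^{\sqrt{\log d}}\rceil$ gives error $2^{o(d)}$ with $O(\sqrt{\log d})$ bits. This does not reach the polynomial error that \cite{CSV} obtain with $\log d+O(1)$ bits.

\subsection{Lower Bounds}

Our lower bounds, proved in Section \ref{sec:LB}, hold however large the error is. A covering argument gives a distribution over nearby datasets for which the output has high entropy. Privacy then implies that little of this entropy can come from the dataset.

\begin{theorem}\label{thm:LB}
If an $(\eps,\delta)$-private mechanism for \textsc{Histogram} or \textsc{Summation} is $(\alpha,\beta)$-accurate for some finite $\alpha$, then
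\[R(\mech)\ge(1-\beta)\log\mu-11\enspace.\]
\end{theorem}

The next theorem shows that adding noise to the counts and rounding them cannot, on its own, go below $\log d-O(1)$ bits.

\begin{theorem}\label{thm:LBsum}
Let $\mech$ be an $\eps$-private mechanism for \textsc{Summation} with bounded error, whose output distribution depends only on $f(\bm x)$. Then $R(\mech)\ge\log(d+1)-2$.
\end{theorem}

\section{Selection Method}\label{sec:method}

We first construct the lattice and its offset. We then encode a dataset as a point of the offset lattice, and decode this point to a random leaf of a tree.

\subsection{Lattice Coloring}

The construction uses the well-known fact that small-bias sets \cite{NN} give low-rank entry-wise approximations of the identity matrix (see, e.g., \cite{Alon}). Our basis is the \emph{error} of such an approximation.

\begin{proof}[Proof of Theorem \ref{thm:lattice}]
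Identify the coordinates with $\mathbb F_2^{\log N}$. Sample $c_1,\dots,c_q$ from this space uniformly without replacement, and define the $q\times N$ matrix $A$ by $A_{k,v}=(-1)^{\langle c_k,v\rangle}$. Set
\[B:=qI-A^{\top}A\enspace.\]
The diagonal of $B$ is zero. For $v\ne v'$, the entry $B_{v,v'}=-\sum_k(-1)^{\langle c_k,v+v'\rangle}$ is a sum of $q$ samples without replacement from a balanced population of signs. By Hoeffding's inequality \cite{Hoeffding}, it exceeds $\sigma$ in absolute value with probability at most $2e^{-\sigma^2/(2q)}=2/N^2$. There are only $N-1$ possible values of $v+v'$, so some choice of $A$ satisfies Property 1.

The rows of $A$ are distinct characters, so $AA^\top=NI$. Hence $B$ is symmetric with eigenvalues $q$ and $q-N$. Both have absolute value at least $q$, which gives Property 2.

Finally, $B\bm u\equiv-A^\top(A\bm u)\pmod q$ for $\bm u\in\ints^N$. The color of $B\bm u$ is thus determined by $A\bm u\bmod q$, which takes at most $q^q$ values.
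\end{proof}

For the rest of this section, assume that $\eps\ge d^{-1/2}$. Set
\[h:=\big\lceil\sqrt{\log(d+1)}\big\rceil,\qquad b:=2^h,\qquad D:=b^h\ge d+1\enspace.\]
Let $N$ be the smallest power of two such that $N\ge2D$ and $N\ge2q$, where
\[q:=\left\lceil\frac{2^{22}\,b^4\ln^3N}{\eps^2}\right\rceil\enspace.\]
Both $D$ and $b^4/\eps^2$ are at most $d\cdot2^{O(\sqrt{\log d})}$, and therefore so is $N$. Take $B$, $\Lambda$ and $\sigma$ from Theorem \ref{thm:lattice}, and set
\[w:=\frac{8\sigma\ln N}{\eps},\qquad K:=\lceil q\log q\rceil\enspace.\]
Then $\Lambda$ has at most $2^K$ colors. Since $w=16\sqrt q\,(\ln N)^{3/2}/\eps$, the choice of $q$ gives
\begin{equation}\label{eq:w}
1\le\sigma\le w\le\frac{q}{128\,b^2}\enspace.
\end{equation}

Consider the complete $b$-ary tree of depth $h$, with the children of each node in a fixed order. It has $D$ leaves and at most $2D\le N$ non-root nodes. We assign a distinct coordinate of $\real^N$ to each non-root node, and write $t_v$ for the coordinate of $\bm t$ assigned to $v$.

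\begin{definition}
A non-root node $v$ is \emph{borderline} for $\bm t\in\ints^N$ if $|t_v|\le w$. A \emph{stem} is a nonempty set of internal nodes which contains the parent of each of its non-root members.
\end{definition}

\begin{lemma}\label{lem:offset}
There is an offset $\bm s\in\{0,\dots,q-1\}^N$ such that, for every $\bm t\in\Lambda+\bm s$ and every stem $U$, fewer than $|U|+K$ of the children of nodes in $U$ are borderline.
\end{lemma}

\begin{proof}
Choose $\bm s$ uniformly at random. For a color $\bm c$, call $v$ \emph{marked} if $c_v+s_v$ is congruent modulo $q$ to an integer in $[-w,w]$. If $\bm t-\bm s$ has color $\bm c$, then every borderline node is marked. It therefore suffices to bound the number of marked nodes under each color.

For a fixed color, nodes are marked independently. By \eqref{eq:w}, each is marked with probability $p\le3w/q\le1/(32b^2)$. A fixed stem of size $r$ has $br$ children, and the probability that at least $r+K$ of them are marked is at most
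\[\binom{br}{r+K}p^{r+K}\le(ebp)^{r+K}\le\left(\frac{e}{32b}\right)^{r+K}\enspace.\]

A stem of size $r$ can be specified by listing its nodes in breadth-first order and recording, for each, which of its $b$ children belong to the stem. This gives a string of $br$ bits with $r-1$ ones. So there are at most $\binom{br}{r-1}\le(eb)^r$ such stems. By a union bound over colors and stems, the probability of failure is at most
\[\sum_{r\ge1}2^K(eb)^r\left(\frac{e}{32b}\right)^{r+K}\le\sum_{r\ge1}\left(\frac{e^2}{32}\right)^r<\frac13\enspace.\qedhere\]
\end{proof}

We fix such an offset. The pair $(B,\bm s)$ depends only on $d$ and $\eps$, and works for all datasets at once. It is part of the description of the mechanism and costs no random bits.

\subsection{Encoding Procedure}

For $i\in\{0,\dots,N-1\}$, define the $i$-th \emph{view} $\bm x^{(i)}$ of a dataset $\bm x$ by
\[x^{(i)}_z:=N\left\lfloor\frac{x_z+i}{N}\right\rfloor\qquad(z\in\univ)\enspace.\]
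The following lemma holds for any positive integer $N$.

\begin{lemma}\label{lem:views}
Let $f$ have sensitivity one and width $m$. Then $\|f(\bm x^{(i)})-f(\bm x)\|_\infty\le mN$ for every $i$. Inserting a record into $\bm x$ changes exactly one view, and changes the value of $f$ on that view by at most $N$ in $\ell_\infty$ norm.
\end{lemma}

\begin{proof}
Each multiplicity of a view is within $N$ of the true one, and each coordinate of $f$ depends on at most $m$ multiplicities. This proves the first claim. Increasing $x_z$ by one changes view $i$ only if $N$ divides $x_z+1+i$. This holds for exactly one $i$, and that view gains $N$ copies of $z$.
\end{proof}

The encoding takes as a parameter a \emph{test map} $\bm a:\real^d\to\real^N$, which we require to vary slowly:
\begin{equation}\label{eq:slow}
\|\bm a(\bm p)-\bm a(\bm p')\|_\infty\le\lambda\|\bm p-\bm p'\|_\infty,\qquad\text{where }\lambda:=\frac{q}{mN^{3/2}}\enspace.
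\end{equation}
We number the coordinates of $\real^N$ by $0,\dots,N-1$.

\begin{algorithm}[H]
\caption{\textsc{Encode}$(\bm x)$}\label{alg:enc}
\begin{algorithmic}
\For{$i=0,\dots,N-1$}
\State Let $u_i$ be the $i$-th coordinate of $B^{-1}\bm a\big(f(\bm x^{(i)})\big)$, rounded down to an integer.
\EndFor
\State Return $\bm t(\bm x):=B\bm u+\bm s$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:encode}
If \eqref{eq:slow} holds, then $\bm t(\bm x)\in\Lambda+\bm s$, and:
\begin{enumerate}
\item $\|\bm t(\bm x)-\bm t(\bm x')\|_\infty\le\sigma$ for all neighbors $\bm x,\bm x'$;
\item $\|\bm t(\bm x)-\bm a(f(\bm x))\|_\infty\le2N\sigma+q$ for all $\bm x$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\bm\phi=B^{-1}\bm a$. By Property 2 of Theorem \ref{thm:lattice} and \eqref{eq:slow},
\[\|\bm\phi(\bm p)-\bm\phi(\bm p')\|_\infty\le\frac{\sqrt N}{q}\,\lambda\,\|\bm p-\bm p'\|_\infty=\frac{\|\bm p-\bm p'\|_\infty}{mN}\enspace.\]
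By Lemma \ref{lem:views}, an insertion therefore changes at most one of the numbers $\phi_i(f(\bm x^{(i)}))$, and changes it by at most $1$. The same is true of their integer parts $u_i$. So $\bm t$ either stays fixed or moves by plus or minus a column of $B$, which proves the first claim.

Lemma \ref{lem:views} also gives $|u_i-\phi_i(f(\bm x))|\le2$ for every $i$. The second claim follows from
\[\bm t(\bm x)-\bm a(f(\bm x))=B\big(\bm u-\bm\phi(f(\bm x))\big)+\bm s\enspace.\qedhere\]
\end{proof}

\subsection{Decoding Procedure}

We would like to start at the root and repeatedly move to the first child $v$ with $t_v\ge0$. To make this rule private, we score each leaf by how nearly it obeys the rule, and apply the exponential mechanism of McSherry and Talwar \cite{MT}.

For a leaf $j$, let $P(j)$ be the set of non-root nodes on the path to $j$, including $j$ itself. Let $E(j)$ be the set of earlier siblings of the nodes in $P(j)$.

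\begin{algorithm}[H]
\caption{\textsc{Decode}$(\bm t)$}\label{alg:dec}
\begin{algorithmic}
\State For each leaf $j$, let $S_j:=\min\big(\{t_v:v\in P(j)\}\cup\{-t_v:v\in E(j)\}\big)$.
\State Return a leaf $J$, where $\Prob{J=j}$ is proportional to $\exp\big(\eps S_j/(4\sigma)\big)$.
\end{algorithmic}
\end{algorithm}

Call a leaf \emph{live} if $S_j\ge-w$, and call an internal node live if it has a live leaf below it.

\begin{lemma}\label{lem:live}
For every $\bm t\in\Lambda+\bm s$, there are at most $2^hK$ live leaves.
\end{lemma}

\begin{proof}
We may assume that some leaf is live. Let $v$ and $v'$ be live siblings, with $v$ the earlier. Then $t_v\ge-w$ because $v$ is live, and $-t_v\ge-w$ because $v'$ is live. Hence all live children of a node, except possibly the last, are borderline.

Let $n_\ell$ be the number of live nodes at depth $\ell$. Let $U_\ell$ be the set of live nodes at depth at most $\ell$, and let $r_\ell=|U_\ell|$. For $\ell<h$ the set $U_\ell$ is a stem, so Lemma \ref{lem:offset} gives
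\[n_{\ell+1}-1=\sum_{v\in U_\ell}\big(\#\{\text{live children of }v\}-1\big)<r_\ell+K\enspace.\]
Thus $n_{\ell+1}\le r_\ell+K$, and so $r_{\ell+1}+K\le2(r_\ell+K)$. Since $r_0=1$, we obtain
\[n_h\le r_{h-1}+K\le2^{h-1}(K+1)\le2^hK\enspace.\qedhere\]
\end{proof}

\begin{lemma}\label{lem:decode}
If \eqref{eq:slow} holds, then the leaf $J$ obtained by decoding $\bm t(\bm x)$ is $(\eps/2)$-private. If moreover some leaf has $S_j\ge0$, then $J$ is live with probability at least $1-1/N$, and
\[H(J)\le2\log(1/\eps)+O(\sqrt{\log d})\enspace.\]
\end{lemma}

\begin{proof}
By Lemma \ref{lem:encode}, each score changes by at most $\sigma$ between neighbors. Each weight, and also the sum of the weights, then changes by a factor of at most $e^{\eps/4}$. This proves privacy.

If some score is non-negative, then the weights sum to at least $1$. A leaf which is not live has weight at most $e^{-\eps w/(4\sigma)}=N^{-2}$, so such leaves have total probability at most $1/N$. Conditioning on whether $J$ is live and applying Lemma \ref{lem:live},
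\[H(J)\le1+\log(2^hK)+\frac{\log D}{N}\le h+\log K+2\enspace.\]
Finally, $\log K\le2\log(1/\eps)+4h+O(\log\log N)$, and both $h$ and $\log\log N$ are $O(\sqrt{\log d})$.
\end{proof}

\section{Private Release Algorithms}\label{sec:alg}

We now reduce the release of $f(\bm x)$ to the selection of a grid. We then give two ways to select it: a direct one for small $\eps$, and the method of Section \ref{sec:method} for large $\eps$.

\subsection{Shifted Grids}

Diagonally shifted grids are a standard tool in computational geometry (see, e.g., \cite{Chan}). Rounding a noisy answer in order to save randomness is the approach of \cite{CSV,Ghentiyala}.

In this subsection, $D\ge d+1$ is any integer and $g>0$ is a spacing. For $j\in\{0,\dots,D-1\}$, \emph{grid $j$} is the set $(jg+Dg\ints)^d$. The \emph{margin} of $\bm p\in\real^d$ in this grid is
\[G_j(\bm p):=\min_{1\le i\le d}\operatorname{dist}(p_i,\ jg+Dg\ints)\enspace,\]
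which is $1$-Lipschitz in $\ell_\infty$ norm. Each $p_i$ is at distance less than $g/2$ from at most one multiple of $g$, so it spoils at most one grid. Since $D>d$,
\begin{equation}\label{eq:margin}
\max_jG_j(\bm p)\ge g/2\enspace.
\end{equation}

\begin{algorithm}[H]
\caption{\textsc{Release}$(\bm x)$}\label{alg:release}
\begin{algorithmic}
\State Select a grid $J$.
\State Let $\bm\eta\in\real^d$ have independent Laplace coordinates of scale $\kappa:=2d/\eps$.
\State Return $\bm O$, obtained by rounding each coordinate of $f(\bm x)+\bm\eta$ down to grid $J$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:release}
Let $f$ have sensitivity one, and let $g\ge8\kappa\ln d$. Suppose that $J$ is $(\eps/2)$-private, and that on every dataset $G_J(f(\bm x))\ge g/4$ with probability at least $1-1/d$. Then Algorithm \ref{alg:release} is $\eps$-private, is $(Dg+\kappa\ln(d/\beta),\beta)$-accurate for every $\beta\in(0,1)$, and satisfies $H(\bm O)\le H(J)+18$.
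\end{lemma}

\begin{proof}
The $\ell_1$ sensitivity of $f$ is at most $d$, so $f(\bm x)+\bm\eta$ is $(\eps/2)$-private \cite{DMNS}. Privacy of $\bm O$ follows by composition and post-processing. Accuracy follows from $\Prob{|\eta_i|\ge r}=e^{-r/\kappa}$ and a union bound.

To bound the entropy, condition on $J=j$ and write $\pi=\exp(-G_j(f(\bm x))/\kappa)$. Let $\xi_i$ be the signed number of cells by which the noise moves coordinate $i$. The output is determined by $\xi_1,\dots,\xi_d$. Since $Dg\ge\kappa$, for every integer $k\ge1$ we have
\[\Prob{|\xi_i|\ge k}\le\Prob{|\eta_i|\ge G_j(f(\bm x))+(k-1)Dg}\le\pi e^{1-k}\enspace.\]
We use $-p\ln p\le1-p$ for the outcome $\xi_i=0$, and $-p\ln p\le\sqrt p$ for the others. This gives
\[H(\xi_i)\le\frac1{\ln2}\Big(\pi+2\sum_{k\ge1}\sqrt\pi\,e^{(1-k)/2}\Big)\le9\sqrt\pi\enspace.\]
Hence $H(\bm O\mid J=j)\le9d\sqrt\pi$. This is always at most $9d$, and it is at most $9$ when the margin is at least $g/4\ge2\kappa\ln d$. Averaging over $j$ gives $H(\bm O\mid J)\le18$.
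\end{proof}

\subsection{Direct Selection}

When $\eps$ is small we can afford to choose among $d+1$ grids directly. This recovers the bound of \cite{CSV}, and we include it for completeness.

\begin{proof}[Proof of Theorem \ref{thm:pure} for $\eps<d^{-1/2}$]
Take $D=d+1$ and $g=8\kappa\ln d$. Select $J=j$ with probability proportional to $\exp(\eps G_j(f(\bm x))/4)$. The margins change by at most $1$ between neighbors, so $J$ is $(\eps/2)$-private. By \eqref{eq:margin}, the selected margin is below $g/4$ with probability at most $d\,e^{-\eps g/16}=d^{1-d}\le1/d$. Lemma \ref{lem:release} now gives $H(\bm O)\le\log(d+1)+18$, with error $O((d^2\log d+d\log(1/\beta))/\eps)$.
\end{proof}

\subsection{Tree-Based Selection}

\begin{proof}[Proof of Theorem \ref{thm:pure} for $\eps\ge d^{-1/2}$]
We use the parameters of Section \ref{sec:method}, and identify the $D$ leaves of the tree with the $D$ grids.

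\emph{Defining the tests.} Set
\[L:=3Nq,\qquad\gamma:=2L/\lambda=6mN^{5/2},\qquad g:=4h\gamma,\qquad\theta_\ell:=g/2-\ell\gamma\enspace,\]
so that $\theta_0=g/2$ and $\theta_h=g/4$. For a node $v$, let $G_v(\bm p)$ be the largest margin $G_j(\bm p)$ of a leaf $j$ in the subtree rooted at $v$. For $v$ at depth $\ell\ge1$, define
\[a_v(\bm p):=\lambda\big(G_v(\bm p)-\theta_\ell\big)-L\enspace,\]
and set the remaining coordinates of $\bm a$ to zero. This map satisfies \eqref{eq:slow}. We run Algorithm \ref{alg:release}, selecting $J$ by applying Algorithm \ref{alg:dec} to $\bm t=\bm t(\bm x)$.

Write $\bm p=f(\bm x)$. By Lemma \ref{lem:encode} and \eqref{eq:w},
\[|t_v-a_v(\bm p)|\le2N\sigma+q<L-w\enspace.\]
For every node $v$ at depth $\ell\ge1$, it follows that:
\begin{enumerate}
\item[(a)] if $G_v(\bm p)\ge\theta_{\ell-1}$, then $a_v(\bm p)\ge L$, and so $t_v>0$;
\item[(b)] if $t_v\ge-w$, then $a_v(\bm p)>-L$, and so $G_v(\bm p)>\theta_\ell$.
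\end{enumerate}

\emph{Finding a leaf of non-negative score.} By \eqref{eq:margin}, the root has margin at least $\theta_0$. Suppose that we have reached a node at depth $\ell-1$ with margin at least $\theta_{\ell-1}$. One of its children has the same margin, and so has a positive coordinate by (a). We move to the first child $v$ with $t_v\ge0$. By (b), its margin exceeds $\theta_\ell$, so the walk can continue. It ends at a leaf $j$ with $S_j\ge0$.

\emph{Applying the reduction.} By Lemma \ref{lem:decode}, $J$ is $(\eps/2)$-private, and it is live with probability at least $1-1/N\ge1-1/d$. A live leaf $j$ has $t_j\ge-w$, so its margin exceeds $\theta_h=g/4$ by (b). Also, since $N\ge2d$,
\[g\ge24N^{5/2}\ge16d^{3/2}\ln d\ge8\kappa\ln d\enspace.\]
Lemma \ref{lem:release} therefore applies. The output is $\eps$-private, and on every dataset
\[H(\bm O)\le H(J)+18\le2\log(1/\eps)+O(\sqrt{\log d})\enspace.\]
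Finally, $Dg=24hmDN^{5/2}\le m\,d^{7/2}\,2^{O(\sqrt{\log d})}=O(md^4)$, which gives the stated error.
\end{proof}

\subsection{Approximate Privacy and Large Universes}

\begin{proof}[Proof of Theorem \ref{thm:approx}]
Form the views with $N=2^{\lceil\log(1/\delta)\rceil}$, choose $i$ uniformly at random, and output $f(\bm x^{(i)})$. By Lemma \ref{lem:views}, the error is at most $mN\le2m/\delta$. Neighbors give the same output for all but one value of $i$, so their output distributions are within total variation distance $1/N\le\delta$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:sum}]
Split the $d$ attributes into $k$ blocks of size at most $\lceil d/k\rceil$. Replace each record by $k$ records, each consisting of the name of a block and the attributes in that block. Over the new universe, the sum has sensitivity one and width at most $2^{\lceil d/k\rceil}$. Apply Theorem \ref{thm:pure} with parameter $\eps/k$. One original insertion becomes $k$ insertions, so the resulting mechanism is $\eps$-private.
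\end{proof}

\section{Lower Bounds}\label{sec:LB}

As in \cite{CSV}, the source of the lower bound is topological. We use Lebesgue's covering theorem (see \cite{HW}): if the cube $[0,n]^k$ is covered by finitely many relatively open sets, none of which meets two opposite faces, then some point lies in at least $k+1$ of the sets.

To pass from real points to datasets, we use unbiased rounding to the cubic lattice. Fix a random vector $\bm V$ whose coordinates are each uniform on $[0,1)$, but are not necessarily independent. We round $\bm y\in[0,n]^k$ to $\bm Y=\lfloor\bm y+\bm V\rfloor\in\{0,\dots,n\}^k$.

\begin{lemma}\label{lem:cover}
Let $n\ge2\alpha+4$ be an integer. For each $\bm z\in\{0,\dots,n\}^k$, let $P_{\bm z}$ be a discrete distribution on $\real^k$ which puts mass at least $1-\beta$ within $\ell_\infty$ distance $\alpha$ of $\bm z$. Then there is a point $\bm y\in[0,n]^k$ for which a sample $\bm O$ from $P_{\bm Y}$ has $H(\bm O)\ge(1-\beta)\log(k+1)$.
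\end{lemma}

\begin{proof}
Let $\bar P_{\bm y}$ be the distribution of $\bm O$. The roundings of $\bm y$ and $\bm y'$ differ with probability at most $\|\bm y-\bm y'\|_1$, so $\bar P_{\bm y}(\bm o)$ is continuous in $\bm y$. For each possible output $\bm o$, the set
\[C_{\bm o}:=\Big\{\bm y\in[0,n]^k:\ \|\bm y-\bm o\|_\infty<\alpha+2\ \text{ and }\ \bar P_{\bm y}(\bm o)>\tfrac1{k+1}\Big\}\]
is therefore open, and it does not meet two opposite faces. No point lies in $k+1$ of these sets, since probabilities sum to one. By compactness and Lebesgue's theorem, they do not cover the cube.

Take an uncovered point $\bm y$. The outputs within distance $\alpha+1$ of $\bm y$ have total probability at least $1-\beta$, and each has probability at most $1/(k+1)$. They contribute at least $(1-\beta)\log(k+1)$ to the entropy.
\end{proof}

We next bound how much of this entropy can be supplied by $\bm Y$. That private mechanisms reveal only $O(\eps^2)$ information per independent input is well known (see, e.g., \cite{McGregor}). We need the following version.

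\begin{lemma}\label{lem:info}
Suppose that $P_{\bm z}(E)\le e^\eps P_{\bm z'}(E)+\delta$ for all events $E$ whenever $\|\bm z-\bm z'\|_1=1$. If the coordinates of $\bm V$ are independent, then $I(\bm Y;\bm O)\le k(3\eps^2+4\delta)/\ln2$.
\end{lemma}

\begin{proof}
By the chain rule and independence, $I(\bm Y;\bm O)\le\sum_iI(Y_i;\bm O\mid\bm Y_{-i})$. Fix $i$ and the value of $\bm Y_{-i}$. Then $Y_i$ takes at most two adjacent values, and we may assume that they have probabilities $p,1-p\in(0,1)$. Let $P,Q$ be the corresponding output distributions. Bounding relative entropy by $\chi^2$-divergence, the mutual information in nats is at most
\[p(1-p)\sum_{\bm o}\frac{(P(\bm o)-Q(\bm o))^2}{pP(\bm o)+(1-p)Q(\bm o)}\le\sum_{\bm o}\frac{(P(\bm o)-Q(\bm o))^2}{P(\bm o)+Q(\bm o)}\enspace.\]

Consider an output with $P(\bm o)\ge Q(\bm o)$, and let $\delta_{\bm o}=\max\{0,P(\bm o)-e^\eps Q(\bm o)\}$. These quantities sum to at most $\delta$. We have $P(\bm o)-Q(\bm o)\le(e^\eps-1)Q(\bm o)+\delta_{\bm o}$, while $P(\bm o)+Q(\bm o)\ge\max\{2Q(\bm o),\delta_{\bm o}\}$. So the term for $\bm o$ is at most $(e^\eps-1)^2Q(\bm o)+2\delta_{\bm o}$. The outputs with $P(\bm o)<Q(\bm o)$ are symmetric. The whole sum is therefore at most
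\[(e^\eps-1)^2\sum_{\bm o}\min\{P(\bm o),Q(\bm o)\}+4\delta\le3\eps^2+4\delta\enspace.\qedhere\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:LB}]
We may assume that $R(\mech)$ is finite, so that all output distributions are discrete. Let $k=\lfloor\mu\rfloor$ and $n=\lceil2\alpha+4\rceil$. For $\bm z\in\{0,\dots,n\}^k$, consider the dataset with $z_i$ copies of the $i$-th histogram cell, or standard basis vector, for each $i\le k$. Let $P_{\bm z}$ be the distribution of the first $k$ output coordinates on this dataset.

Let $\bm V$ have independent coordinates, and take $\bm y$ from Lemma \ref{lem:cover}. Since $k\eps^2\le1$ and $k\delta\le1$, Lemma \ref{lem:info} gives
\[R(\mech)\ge H(\bm O\mid\bm Y)=H(\bm O)-I(\bm Y;\bm O)\ge(1-\beta)\log(k+1)-\frac{7}{\ln2}\ge(1-\beta)\log\mu-11\enspace.\qedhere\]
\end{proof}

For mechanisms that see only the sum, a correlated rounding lets us use all $d$ coordinates.

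\begin{proof}[Proof of Theorem \ref{thm:LBsum}]
Again assume that $R(\mech)$ is finite. Let $k=d$, and let $P_{\bm z}$ be the output distribution on datasets with sum $\bm z$. Let all coordinates of $\bm V$ be equal. For any $\beta>0$, take $\bm y$ from Lemma \ref{lem:cover}, with $n$ sufficiently large.

The vector $\bm Y-\lfloor\bm y\rfloor$ lies in $\{0,1\}^d$, so it is a single record. By privacy, $P_{\bm Y}\le e^\eps P_{\lfloor\bm y\rfloor}$ pointwise. The mutual information $I(\bm Y;\bm O)$ is at most the expected relative entropy of $P_{\bm Y}$ from $P_{\lfloor\bm y\rfloor}$, and hence at most $\eps/\ln2<2$. As before, $R(\mech)\ge(1-\beta)\log(d+1)-2$. Letting $\beta\to0$ completes the proof.
\end{proof}

\section{Conclusions}

We have shown that releasing $d$ counts with bounded error takes $\log\min\{d,1/\eps^2,1/\delta\}$ random bits, up to an additive $O(\sqrt{\log d})$. The logarithmic lower bound thus extends to $\eps=1/\sqrt d$, and fails once $\eps$ is polynomially larger. The saving comes from the discreteness of datasets, which lets us place them on a lattice with a short basis and few colors.

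Three questions remain open. For pure privacy with constant $\eps$, our bounds leave a gap between a constant and $O(\sqrt{\log d})$ bits. For \textsc{Summation}, unlike \textsc{Histogram}, we do not know whether $o(\log d)$ bits are compatible with error polynomial in $d$. Finally, the offset in Lemma \ref{lem:offset} comes from the probabilistic method, and it would be useful to construct it explicitly.

\end{document}
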